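# What Self-Paced Matrix Factorization Remembers: The Asymptotic Risk of a Curriculum under Symmetric Unimodal Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-paced matrix factorization reweights the entries once at each age and then moves on, without waiting for convergence. We ask what it computes as a result. We study the least-squares version with exactly solved, box-constrained subproblems. The target is a large, well-conditioned matrix of fixed known rank, a constant fraction of its entries is observed, and the noise is independent, symmetric, unimodal and mildly regular. We derive the exact asymptotic mean squared error of a schedule and draw two conclusions.

First, binary selection with easy-to-complex schedules tuned to the noise law comes within a factor 6 of the best soft weighting. Its efficiency tends to one whenever that of the best single threshold tends to zero.

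Second, dividing the threshold by $\mu$ in every round gives a procedure that uses no knowledge of the noise. Its risk constant is within a uniform factor of the median's if and only if $\mu\le2$. At these paces, increasingly remote outliers cost exactly as much as missing entries, whatever their fraction.

## Introduction

Self-paced matrix factorization (SPMF) was introduced by Zhao et al. (2015) to fit a low-rank matrix to incomplete and corrupted data. It starts from an unweighted fit. Each round gives large weights to the entries with small residuals, refits the matrix, and raises an age parameter so that harder entries are admitted next time. In their experiments, binary (hard) weights improve the fit for some rounds and then lose the gain, while real-valued (soft) weights keep it.

The usual account of self-paced learning freezes the age and identifies a robust loss that the alternation decreases (Meng, Zhao, and Jiang 2017). In that account the curriculum is only a route to a minimizer of the last loss. However, SPMF spends a single round at each age, and it selects the entries that agree with the previous fit. Part of the previous error therefore survives each round. This raises a question: *how much of its curriculum does the output remember, and can this memory be put to use?*

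We answer it for the least-squares (LS) loss, with fixed rank, a constant sampling rate, exactly solved subproblems, and regular symmetric unimodal noise.

- **Exact risk.** To first order, the output is one weighted fit whose weight function is an explicit mixture of all the weights used so far (Theorem 1). Run to maturity, the hard scheme returns to the risk of LS, and the soft scheme tends to the risk of Huber's loss.
- **A schedule can replace soft weights.** Hard selection with nondecreasing thresholds, chosen with knowledge of the noise law, comes within a factor 6 of every self-paced scheme (Theorem 2). No such factor exists for a single age, with either regularizer of Zhao et al. (2015).
- **A reversed schedule needs no tuning.** With geometrically decreasing thresholds the risk has a finite limit. That limit is uniformly comparable to the median's variance constant exactly when the threshold is at most halved per round (Theorem 3).

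## Related Work

### Matrix Factorization

Chen et al. (2019) found the exact leading constant of the error in matrix completion with the LS loss and Gaussian noise. For robust losses, Elsener and van de Geer (2018) and Wang and Fan (2025) proved error bounds up to constant or logarithmic factors. Gong, Lai, and Ma (2026) analyzed local optimality in $L_1$-norm factorization. These works study one fixed objective, so they do not compare curricula.

Shrinking thresholds are familiar as an optimization device, from graduated non-convexity (Blake and Zisserman 1987) to robust PCA (Netrapalli et al. 2014). Our concern is their statistical effect when they continue far below the noise level.

### Self-Paced Learning

Kumar, Packer, and Koller (2010) turned the curricula of Bengio et al. (2009) into an optimization model. Meng, Zhao, and Jiang (2017) and Fan et al. (2017) related it to robust losses at a fixed age. Theories of other curricula concern gradient convergence (Weinshall and Amir 2020) or the allocation of samples among tasks (Xu and Tewari 2022). Saglietti, Sarao Mannelli, and Saxe (2022) found that a batch curriculum gains much more when a penalty couples its stages. We show that self-selection supplies such a coupling by itself.

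### Reweighted Least Squares

The closest earlier work is in robust regression of fixed dimension. There it is known that a reweighting step retains part of the initial error (Ruppert and Carroll 1980; Dollinger and Staudte 1991; Welsh and Ronchetti 2002). Johansen and Nielsen (2013; 2016) analyzed repeated trimming and the forward search, which enlarges the selected set one observation at a time.

Our recursion (3) has the form found in that literature. Theorem 1 establishes it for a non-convex model with a growing number of parameters. Theorems 2 and 3 are, to our knowledge, new even for estimating a scalar location. The benchmark $J$ below is a shape-constrained Fisher information, analogous to the one that Feng et al. (2024) use for convex losses.

## The Risk of a Curriculum

### Model Formulation

Fix a rank $r$, a sampling rate $p\in(0,1]$ and a constant $c>0$. Let $\mathbf Y\in\mathbb R^{n\times n}$ have rank $r$ and satisfy $\sigma_r(\mathbf Y)\ge cn$ and $\|\mathbf Y\|_{\max}\le M/2$, where $1\le M\le(\log n)^2$. A product of standard Gaussian factors qualifies with high probability. Each entry is observed independently with probability $p$, giving the set $\Omega$. The observations are $\hat y_{ij}=y_{ij}+e_{ij}$, where the $e_{ij}$ are i.i.d. and independent of $\Omega$.

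**Definition 1 (Admissible noise)** *The noise $e$ is admissible if its density $g$ is even, continuous and nonincreasing on $[0,\infty)$, the function $xg(x)$ is Lipschitz, and $\mathbb E\exp(|e|^a)<\infty$ for some $a>0$.*

Finite mixtures of centered Gaussian and Laplace laws are admissible. All noise below is assumed admissible.

A *schedule* is a deterministic sequence of nonincreasing functions $w_1,\dots,w_T:[0,\infty)\to[0,1]$. With $w_0\equiv1$, round $t=0,\dots,T$ computes

$$\mathbf X_t\in\arg\min_{\operatorname{rank}\mathbf X\le r,\ \|\mathbf X\|_{\max}\le M}\ \sum_{(i,j)\in\Omega}w_t\big(|\hat y_{ij}-[\mathbf X_{t-1}]_{ij}|\big)\,(\hat y_{ij}-x_{ij})^2. \tag{1}$$

This is Algorithm 1 of Zhao et al. (2015), with the norm penalty replaced by a box constraint as in their own analysis. Their hard and soft regularizers give

$$w(x)=\mathbf 1\{x\le\tau\}\qquad\text{and}\qquad w(x)=\min\{1,\gamma(1/x-1/\tau)_+\}. \tag{2}$$

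We call the threshold $\tau$ the *age*.

### Memory of the Learning Process

Define

$$m(\tau)=\mathbb P(|e|\le\tau),\qquad v(\tau)=\mathbb E[e^2\mathbf 1\{|e|\le\tau\}],\qquad b(\tau)=m(\tau)-2\tau g(\tau).$$

Since $b(\tau)=2\int_0^\tau(g(x)-g(\tau))\,dx$, the function $b$ rises continuously from 0 to 1. For a bounded nonincreasing $\varphi\ge0$, put

$$B(\varphi)=\int\varphi\,db,\qquad\|\varphi\|_v^2=\int\varphi^2dv,\qquad\mathcal I(\varphi)=B(\varphi)^2/\|\varphi\|_v^2 .$$

Let $m_t=\mathbb E\,w_t(|e|)$, assumed positive, and let $\beta_t=1-B(w_t)/m_t\in[0,1]$. The *effective weight* $H_t$ and the *risk constant* $R_t$ are

$$H_0\equiv1,\qquad H_t=\frac{w_t}{m_t}+\beta_tH_{t-1},\qquad R_t=\|H_t\|_v^2. \tag{3}$$

**Theorem 1** *In the model above, let the schedule, which may depend on $n$, satisfy $T\le(\log n)^{1/3}$ and $m_t\ge\exp(-(\log n)^{1/3})$ for all $t$. Then, for any choice of minimizers in (1), as $n\to\infty$,*

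$$\mathrm{RMSE}^2=\frac1{n^2}\|\mathbf X_T-\mathbf Y\|_F^2=\frac{2r}{pn}\,\big(R_T+o_{\mathbb P}(1)\big).$$

All proofs are in the supplementary material below. The term $w_t/m_t$ in (3) is what selection by the true noise would give. The other term is the memory. For a hard threshold,

$$\beta(\tau)=\frac{2\tau g(\tau)}{m(\tau)}=\frac{d\log m}{d\log\tau}.$$

This tends to 1 as $\tau\to0$ and to 0 as $\tau\to\infty$. A young learner keeps nearly all of its previous error, and an old learner nearly none.

Let $J=\sup_\varphi\mathcal I(\varphi)\in(0,\infty]$.

**Corollary 1** *The infimum of $R_T$ over all finite schedules is $1/J$. If $w_t\to w_\infty$ pointwise and $B(w_\infty)>0$, then $R_t\to1/\mathcal I(w_\infty)$. In particular, as the age tends to infinity,*

$$R_t\to\mathbb Ee^2\quad\text{(hard)},\qquad R_t\to\mathbb E\min(e^2,\gamma^2)/m(\gamma)^2\quad\text{(soft)}.$$

The two limits are the variance constants of LS and of Huber's estimator. This agrees qualitatively with the curves of Zhao et al. (2015): a curriculum run to maturity is forgotten, and only the soft scheme has a robust loss to fall back on.

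For a Gaussian scale mixture, $db/dv=-g'(x)/(xg(x))$ is nonincreasing. The Cauchy–Schwarz inequality and truncation of this function then show that $J$ is the Fisher information $\int g'^2/g$.

## Choosing the Curriculum

### From Easy to Complex

Let $K=\sup_\tau b(\tau)^2/v(\tau)$. By Corollary 1, $1/K$ is the best limiting risk from repeating a single hard threshold. Let $R_\uparrow$ be the infimum of $R_T$ over finite hard schedules with $\tau_1\le\dots\le\tau_T$. These schedules may depend on $g$ and need not be geometric.

**Theorem 2** *For every admissible noise, $R_\uparrow\le6/J$. In particular, $R_\uparrow=0$ if $J=\infty$. If $J<\infty$ and $\eta=K/J$, then also*

$$\frac1{JR_\uparrow}\ \ge\ 1-5\eta\Big(1+\log\frac1\eta\Big).$$

Thus soft weights can gain at most a factor 6 once the schedule is free. When every single threshold is very inefficient, a sequence of thresholds is almost fully efficient. The gain from the curriculum can be unbounded even for one fixed noise law.

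**Corollary 2** *Let $g(x)=\frac14\exp(-\sqrt{|x|})$. Then $R_\uparrow=0$. In contrast, there is a constant $c'>0$ such that $R_T\ge c'$ for every schedule that repeats one of the weights in (2), whatever $\tau$, $\gamma$ and $T$ are.*

This benefit is unrelated to avoiding local minima, since every subproblem is solved globally. It arises because different ages extract different information from the noise, and the memory combines it.

### From Complex to Easy

Theorem 2 requires knowledge of $g$. A natural benchmark that requires none is $R_{\rm med}=1/(4g(0)^2)$, the asymptotic variance constant of the median and of the absolute loss.

No prescribed nondecreasing hard schedule is uniformly comparable to it. Indeed, $R_T\ge v(\tau_1)$ for every $T\ge1$. Mixing a narrow peak of mass $1/2$ into the noise sends $R_{\rm med}$ to zero while $v(\tau_1)$ stays bounded below.

Now reverse the geometric pace. Fix $\mu>1$ and use the hard thresholds

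$$\mu^{N},\ \mu^{N-1},\ \dots,\ \mu^{-N}. \tag{4}$$

This might be expected to fail. For Lipschitz $g$, the limiting risk $v(\tau)/b(\tau)^2$ of a repeated threshold diverges as $\tau\to0$. However, the late rounds of (4) have $\beta$ so close to 1 that they barely move the estimate.

**Theorem 3** *(a) For every admissible $g$ and every $\mu>1$, the risk constant of (4) has a finite limit $R_\downarrow(g)$ as $N\to\infty$. With $N=\lceil\log\log n\rceil$, we have $\frac{pn}{2r}\mathrm{RMSE}^2\to R_\downarrow(g)$ in probability.*

*(b) The ratio $R_\downarrow(g)/R_{\rm med}(g)$ is bounded over admissible $g$ if and only if $\mu\le2$. For $\mu=2$ it is at most $3.4$.*

*(c) Let $\mu\le2$, let $\pi\in(0,1)$, and let $g_1,g_2$ be admissible. Put $g^A(x)=\pi g_1(x)+(1-\pi)g_2(x/A)/A$. Then*

$$\lim_{A\to\infty}R_\downarrow(g^A)=R_\downarrow(g_1)/\pi .$$

In view of Theorem 1, part (c) amounts to replacing $p$ by $p\pi$, as if the outliers had been marked as missing. The median pays more: $R_{\rm med}(g^A)\to R_{\rm med}(g_1)/\pi^2$. So the halving schedule is never worse than $3.4$ times the median's constant, and it can be better by any factor.

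## Conclusion

For the LS loss and admissible noise, the output of SPMF remembers its curriculum through an explicit recursion. This memory lets a tuned easy-to-complex hard schedule stand in for soft weights. It also lets a reversed schedule adapt to the noise, with critical pace $\mu=2$.

The results are asymptotic, and we report no experiments. We do not claim that the constants 6 and 3.4 are sharp. The absolute loss, asymmetric noise and growing rank are not covered.

## Supplementary Material

Every bounded nonincreasing $\varphi\ge0$ equals $\int\mathbf 1_{[0,\tau]}\,d\nu(\tau)$ outside a countable set, for a measure $\nu$ on $(0,\infty]$ of mass $\varphi(0+)$. In this representation, $B(\varphi)=\int b\,d\nu$ and $\mathbb E\varphi(|e|)=\int m\,d\nu$.

### Proof of Theorem 1

Let $L=\exp((\log n)^{1/3})$. For large $n$ it exceeds every fixed power of $\log n$, while $L^{C(T+1)}=n^{o(1)}$. We write $A\lesssim A'$ for $A\le L^CA'$, where $C$ is independent of $n$ and of the round. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

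We use Bernstein's inequality in two forms.

- A sum of independent centered terms, bounded by $a$ and with total variance $s^2$, has absolute value at most $C(s\sqrt u+au)$ with probability at least $1-2\exp(-u)$.
- An $n\times n$ matrix with independent centered entries bounded by $a$ has norm at most $Ca\sqrt{n\log n}$ with probability at least $1-n^{-3}$ (Tropp 2012).

All $|e_{ij}|\le L$ with probability $1-O(n^{-2})$. When applying these inequalities we truncate the factor $e_{ij}$ at $L$. This preserves symmetry and changes expectations by $O(n^{-10})$. The events used in each round fail with probability $O(n^{-2})$, so they hold in all rounds with probability tending to one.

Let $\mathbf Y=\mathbf U\boldsymbol\Sigma\mathbf V^T$ be the compact SVD. The rows of the factors satisfy $\|\mathbf U_i\|,\|\mathbf V_j\|\le M/(c\sqrt n)$. Let $\mathcal P$ be the orthogonal projection onto $\{\mathbf A\mathbf V^T+\mathbf U\mathbf B^T\}$, a space of dimension $r(2n-r)$.

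Put $\boldsymbol\Delta_t=\mathbf X_t-\mathbf Y$ and $\boldsymbol\Delta_{-1}=0$. Fix a round, and write $w=w_t$, $\bar w=pm_t$ and $\mathbf D=\boldsymbol\Delta_{t-1}$. Assume inductively that $\|\mathbf D\|_{\max}\le\epsilon$ for a deterministic $\epsilon\in[n^{-1/2},n^{-2/5}]$. With $\xi_{ij}$ the indicator of $\Omega$, set

$$W_{ij}=\xi_{ij}\,w(|e_{ij}-D_{ij}|),\qquad W^0_{ij}=\xi_{ij}\,w(|e_{ij}|).$$

**Step 1: the weights are nearly independent.** By monotonicity,

$$|W_{ij}-W^0_{ij}|\le\omega_{ij}:=w((|e_{ij}|-\epsilon)_+)-w(|e_{ij}|+\epsilon).$$

The $\omega_{ij}\in[0,1]$ are independent and have mean at most $4g(0)\epsilon$. Hence all their row and column sums are $\lesssim n\epsilon$. The operator norm of a matrix is at most its largest absolute row or column sum. Applying Bernstein's inequalities to the terms in $\mathbf W^0$, we obtain

$$\|\mathbf W-\bar w\mathbf 1\mathbf 1^T\|+\|\mathbf W\odot\mathbf E\|\lesssim n\epsilon, \tag{5}$$

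$$\Big\|\sum_jW_{ij}\mathbf V_j\mathbf V_j^T-\bar w\mathbf I\Big\|\lesssim\epsilon,\qquad\Big\|\sum_jW_{ij}e_{ij}\mathbf V_j\Big\|\lesssim\sqrt n\,\epsilon \tag{6}$$

for every row $i$. The same holds for columns.

Take $\mathbf Z=\mathbf A\mathbf V^T+\mathbf U\mathbf B^T$ with $\mathbf U^T\mathbf A=0$, and expand $\sum(W_{ij}-\bar w)Z_{ij}^2$. The two square terms are controlled by (6). The cross term is at most

$$2\|\mathbf W-\bar w\mathbf 1\mathbf 1^T\|\max_i\|\mathbf U_i\|\max_j\|\mathbf V_j\|\,\|\mathbf A\|_F\|\mathbf B\|_F .$$

Therefore

$$\|\mathcal P(\mathbf W\odot\mathbf Z)-\bar w\mathbf Z\|_F\lesssim\epsilon\|\mathbf Z\|_F\quad\text{whenever }\mathbf Z=\mathcal P\mathbf Z. \tag{7}$$

**Step 2: localization.** Suppose $\mathbf X=\mathbf Y+\boldsymbol\Delta$ has rank at most $r$ and an objective value no larger than that of $\mathbf Y$. By (5),

$$\sum W_{ij}\Delta_{ij}^2\le2\langle\mathbf W\odot\mathbf E,\boldsymbol\Delta\rangle\lesssim n\epsilon\|\boldsymbol\Delta\|_F. \tag{8}$$

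We claim that $\|\boldsymbol\Delta\|_F\lesssim n\epsilon$ if $\mathbf X$ lies either in the box or in the ball $\|\boldsymbol\Delta\|_F\le n^{2/3}$.

In the box, $\boldsymbol\Delta\odot\boldsymbol\Delta$ has rank at most $4r^2$, so its trace norm is at most $4rM\|\boldsymbol\Delta\|_F$. By (5), the left side of (8) differs from $\bar w\|\boldsymbol\Delta\|_F^2$ by $\lesssim n\epsilon\|\boldsymbol\Delta\|_F$. This gives the claim.

In the ball, the rank constraint forces a Schur complement to vanish:

$$\boldsymbol\Delta-\mathcal P\boldsymbol\Delta=(\mathbf I-\mathbf U\mathbf U^T)\boldsymbol\Delta\mathbf V(\boldsymbol\Sigma+\mathbf U^T\boldsymbol\Delta\mathbf V)^{-1}\mathbf U^T\boldsymbol\Delta(\mathbf I-\mathbf V\mathbf V^T). \tag{9}$$

This matrix has Frobenius norm $O(\|\boldsymbol\Delta\|_F^2/n)$. By (7), the left side of (8) is then at least $\bar w\|\boldsymbol\Delta\|_F^2/2$, and the claim follows again.

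**Step 3: entrywise control.** Let $\mathbf X$ minimize the objective over the matrices of rank at most $r$ in the ball. By Step 2 it is interior, and it has rank $r$. Its column and row spaces have orthonormal bases with

$$\|\tilde{\mathbf U}-\mathbf U\|_F+\|\tilde{\mathbf V}-\mathbf V\|_F\le C\|\boldsymbol\Delta\|_F/\sigma_r(\mathbf Y)\lesssim\epsilon .$$

Stationarity says that $\mathbf S=\mathbf W\odot(\boldsymbol\Delta-\mathbf E)$ satisfies $\mathbf S\tilde{\mathbf V}=0$ and $\tilde{\mathbf U}^T\mathbf S=0$.

Write the $i$th rows of $\mathbf X$ and $\mathbf Y$ as $\tilde{\mathbf V}\tilde{\mathbf a}$ and $\mathbf V\mathbf a$, where $\|\mathbf a\|\le M\sqrt n$. Then

$$\Big(\sum_jW_{ij}\tilde{\mathbf V}_j\tilde{\mathbf V}_j^T\Big)(\tilde{\mathbf a}-\mathbf a)=\sum_jW_{ij}\big(e_{ij}+(\mathbf V_j-\tilde{\mathbf V}_j)^T\mathbf a\big)\tilde{\mathbf V}_j .$$

By (6) and Cauchy–Schwarz, the matrix on the left is at least $\bar w\mathbf I/2$, and the right side has norm $\lesssim\sqrt n\epsilon$. So every row of $\boldsymbol\Delta$ has norm $\lesssim\sqrt n\epsilon$, and likewise every column.

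Insert these bounds into (9) and into

$$\mathcal P\boldsymbol\Delta=\mathbf U\mathbf U^T\boldsymbol\Delta+\boldsymbol\Delta\mathbf V\mathbf V^T-\mathbf U\mathbf U^T\boldsymbol\Delta\mathbf V\mathbf V^T.$$

This gives $\|\boldsymbol\Delta\|_{\max}\lesssim\epsilon$.

Thus minimizers over the ball lie in the box. By Step 2, minimizers over the box lie in the ball, so the two sets of minimizers coincide. The induction continues with $L^C\epsilon$ in place of $\epsilon$. Starting from $n^{-1/2}$, we have $\epsilon=n^{-1/2+o(1)}$ in every round.

We also have $\|\mathbf S\|\lesssim n\epsilon$ and $\mathbf S\mathbf V=\mathbf S(\mathbf V-\tilde{\mathbf V})$, and similarly on the left. Hence $\|\mathcal P\mathbf S\|_F\lesssim n\epsilon^2$. Together with (7) and (9), this yields

$$\|\bar w\boldsymbol\Delta_t-\mathcal P(\mathbf W\odot\mathbf E)\|_F\le n^{o(1)}. \tag{10}$$

**Step 4: the effect of selection.** Represent $w$ by $\nu$. Since $xg(x)$ is odd and Lipschitz,

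$$\mathbb E[w(|e-d|)\,e]=\int\!\!\int_{\tau-d}^{\tau+d}xg(x)\,dx\,d\nu(\tau)=d\int2\tau g(\tau)\,d\nu+O(d^2)=m_t\beta_t\,d+O(d^2). \tag{11}$$

Here $\tau=\infty$ contributes zero.

Let $\mathcal D$ be the set of matrices of rank at most $2r$ with entries bounded by $\epsilon$. For deterministic $\mathbf D\in\mathcal D$, let $\mathbf N(\mathbf D)$ be $(\mathbf W-\mathbf W^0)\odot\mathbf E$ minus its mean. We bound $\mathbf N(\mathbf D)\mathbf V$ uniformly over $\mathcal D$.

Discretizing the SVD gives an $n^{-2}$-net of $\mathcal D$ in the maximum norm, of size $\exp(O(n\log n))$. Fix a net point, a vector $\mathbf s\in\{\pm1\}^n$ and an index $k\le r$. The sum $\sum_{ij}s_iN_{ij}V_{jk}$ has independent centered terms of size $\lesssim n^{-1/2}$ and total variance $\lesssim n\epsilon$. Bernstein's inequality with $u=Cn\log n$ bounds all these sums simultaneously by $\lesssim n\sqrt\epsilon$.

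Moving from a net point $\mathbf D'$ to a matrix within distance $n^{-2}$ changes $W_{ij}$ by at most the oscillation of $w$ within $n^{-2}$ of $|e_{ij}-D'_{ij}|$. These oscillations are independent, lie in $[0,1]$ and have mean $O(n^{-2})$. The same union bound makes their total $\lesssim n$ at every net point. The sum above therefore changes by $\lesssim\sqrt n$.

Consequently, throughout $\mathcal D$,

$$\sum_i|[\mathbf N\mathbf V]_{ik}|\lesssim n\sqrt\epsilon,\qquad\max_i|[\mathbf N\mathbf V]_{ik}|\lesssim\sqrt n\,\epsilon .$$

The second bound comes from the row sums in Step 1. Multiplying the two gives $\|\mathbf N\mathbf V\|_F^2\le n^{3/4+o(1)}$. The same holds for $\mathbf U^T\mathbf N$, so $\|\mathcal P\mathbf N\|_F\le n^{3/8+o(1)}$. By uniformity, this applies to the random matrix $\mathbf D=\boldsymbol\Delta_{t-1}$.

**Step 5: the recursion.** Combining (10), (11) and Step 4 gives, in Frobenius norm,

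$$\boldsymbol\Delta_t=\frac1{pm_t}\mathcal P(\mathbf W^0\odot\mathbf E)+\beta_t\mathcal P\boldsymbol\Delta_{t-1}+O(n^{3/8+o(1)}).$$

Since $0\le\beta_t\le1$, it follows that $\boldsymbol\Delta_T=p^{-1}\mathcal P\mathbf G+O(n^{3/8+o(1)})$, where $G_{ij}=\xi_{ij}e_{ij}H_T(|e_{ij}|)$.

The entries of $\mathbf G$ are i.i.d. and centered, with variance $pR_T$. Their fourth moment is at most $n^{o(1)}$, because $H_T\le1+TL$. Hence $\|\mathcal P\mathbf G\|_F^2$ has mean $r(2n-r)pR_T$ and variance at most $n^{1+o(1)}$. Chebyshev's inequality completes the proof. ∎

### Proof of Corollary 1

By induction, $H_t$ is bounded and nonincreasing, with $B(H_t)=1$. So $R_t=1/\mathcal I(H_t)\ge1/J$.

If $w_t\to w_\infty$ and $B(w_\infty)>0$, then $\beta_t$ tends to a limit below 1. By (3), $H_t\to w_\infty/B(w_\infty)$ pointwise and boundedly, which gives the limit of $R_t$. Repeating a multiple of a nearly optimal $\varphi$ therefore approaches $1/J$.

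The hard weights tend to 1. The soft weights tend to $\min(1,\gamma/x)$. Since $b/\tau^2=-(m/\tau)'$, this function has $B=\int_\gamma^\infty\gamma\, b(\tau)\tau^{-2}d\tau=m(\gamma)$. ∎

### Proof of Theorem 2

Put $q(\tau)=v(\tau)/m(\tau)^2$. The function $m$ is concave, so its inverse $Q$ has $Q(u)/u$ nondecreasing. Since $v(\tau)=\int_0^{m(\tau)}Q(u)^2du$, we obtain

$$v/m^3\text{ is nondecreasing},\qquad\int_0^\tau\frac{dv}{m^2}=\int_0^{m(\tau)}\frac{Q(u)^2}{u^2}\,du\le3q(\tau). \tag{12}$$

The last step is Chebyshev's integral inequality for the nondecreasing functions $Q^2/u^2$ and $u^2$. Also, $q$ is continuous and runs from 0 to $\mathbb Ee^2\ge1/J$.

The following lemma builds a prescribed soft weight out of hard rounds.

**Lemma 1** *Let $\varphi\ge0$ be bounded and nonincreasing, vanish beyond $\tau_*$, and satisfy $B(\varphi)=1$. Then $\sqrt{R_\uparrow}\le\|\varphi\|_v+\sqrt{3q(\tau_*)}$.*

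*Proof.* We choose the ages from last to first. Set $h_0=0$ and $\rho_0=1$. As long as $h_j<\varphi(0+)$, define

$$s_{j+1}=\sup\{x:\varphi(x)>h_j\},\qquad h_{j+1}=h_j+\frac{\rho_j}{m(s_{j+1})},\qquad\rho_{j+1}=\rho_j\,\beta(s_{j+1}).$$

Then $\tau_*\ge s_1\ge s_2\ge\dots>0$. By (3), the nondecreasing schedule $(s_k,\dots,s_1)$ has effective weight $F_k+\rho_k$, where

$$F_k=\sum_{j\le k}(h_j-h_{j-1})\mathbf 1_{[0,s_j]}.$$

Take $x<s_1$ different from all the $s_j$, and let $j\le k$ be the largest index with $s_j>x$. Then $\varphi(x)>h_{j-1}$, so

$$F_k(x)=h_j\le\varphi(x)+1/m(x).$$

By (12), $\|F_k\|_v\le\|\varphi\|_v+\sqrt{3q(\tau_*)}$.

It remains to remove $\rho_k$. If the construction never stops, then $h_j$ is bounded and $\rho_j\le h_{j+1}-h_j\to0$. If it stops at $k$, then $F_k\ge\varphi$ outside a finite set. In that case $\rho_k=1-B(F_k)\le0$, so $\rho_k=0$. ∎

Fix $\tau_*>0$, and write $m_*,v_*,q_*$ for the values there. Let $J_1$ be the supremum of $\mathcal I$ over weights that vanish beyond $\tau_*$. Let $J_2$ be the supremum over weights that are constant on $[0,\tau_*]$.

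Any $\varphi$ splits into $(\varphi-\varphi(\tau_*))_+$ and $\min(\varphi,\varphi(\tau_*))$, one weight of each type. Their squared norms sum to at most $\|\varphi\|_v^2$. Cauchy–Schwarz and Lemma 1 give

$$J\le J_1+J_2,\qquad\sqrt{R_\uparrow}\le J_1^{-1/2}+\sqrt{3q_*}. \tag{13}$$

**Lemma 2** *Always $J_2\le1/v_*$. If $Kq_*\le1$, then $J_2\le K\big(\frac43+\frac34\log\frac1{Kq_*}\big)$.*

*Proof.* Let $\varphi$ be constant on $[0,\tau_*]$. Then $B(\varphi)\le\varphi(0)$ and $\|\varphi\|_v^2\ge\varphi(0)^2v_*$, which gives the first bound.

For the second, put $z_*=v_*(Kq_*)^{-3}\ge v_*$ and define the continuous function

$$\Phi(z)=\begin{cases}z\sqrt{K/v_*},&z\le v_*,\\ \sqrt{Kz},&v_*\le z\le z_*,\\ m_*(z/v_*)^{1/3},&z\ge z_*.\end{cases}$$

For $\tau\ge\tau_*$ we have $b\le\sqrt{Kv}$ by the definition of $K$, and $b\le m\le m_*(v/v_*)^{1/3}$ by (12). So $b\le\Phi(v)$ there. The measure $\nu$ of $\varphi$ lives on $[\tau_*,\infty]$, and hence

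$$B(\varphi)\le\int\Phi(v)\,d\nu=\int\varphi\,\Phi'(v)\,dv .$$

By Cauchy–Schwarz,

$$\mathcal I(\varphi)\le\int_0^\infty\Phi'(z)^2dz=K+\tfrac K4\log(z_*/v_*)+\tfrac K3,$$

which is the second bound. ∎

If $J=\infty$, then $J_1=\infty$ for every $\tau_*$. Letting $\tau_*\to0$ in (13) gives $R_\uparrow=0$. Now assume $J<\infty$.

If $\eta\ge1/6$, repeating a single threshold gives $R_\uparrow\le1/K\le6/J$.

If $\eta<1/6$, choose $q_*=1/(6J)$. Lemma 2 gives $J_2/J\le\eta(\frac43+\frac34\log\frac6\eta)$. This expression increases with $\eta$ and is below $0.6702$ at $\eta=1/6$. By (13),

$$\sqrt{JR_\uparrow}\le0.3298^{-1/2}+2^{-1/2}<2.449<\sqrt6 .$$

For the last claim, choose $q_*=\eta^2/(3J)$. Since $J_1\le J$, (13) gives

$$1/R_\uparrow\ge J_1/(1+\eta)^2\ge J-J_2-2\eta J.$$

Lemma 2 gives $J_2/J\le\eta(\frac43+\frac34\log3+\frac94\log\frac1\eta)$. The claim follows because $2+\frac43+\frac34\log3<5$. ∎

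### Proof of Corollary 2

This density is admissible. The function $db/dv=\frac12x^{-3/2}$ is nonincreasing and has infinite norm $\|\cdot\|_v$. Its truncations show that $J=\infty$, so $R_\uparrow=0$.

For either weight in (2), $\psi(x)=xw(x)$ is concave and nonnegative on $[0,\tau]$ and vanishes beyond $\tau$. Moreover,

$$B(w)=\int_0^\infty\psi\,x^{-1/2}g\,dx,\qquad\|w\|_v^2=2\int_0^\infty\psi^2g\,dx .$$

Let $\ell=\min(1,\tau)$. Concavity gives

$$\int_0^\ell\psi\,x^{-1/2}dx\le2\sqrt\ell\,\max_{[0,\ell]}\psi\le\Big(12\int_0^\ell\psi^2dx\Big)^{1/2}.$$

The density is bounded above and below on $[0,1]$, and Cauchy–Schwarz handles $[1,\infty)$. Hence $\mathcal I(w)$ is bounded by an absolute constant.

After $T$ repetitions, $H_T=(1-\beta^T)w/B(w)+\beta^T$. Both terms are nonnegative, and one of $\beta^T$ and $1-\beta^T$ is at least $1/2$. So $R_T\ge\frac14\min\{1/\mathcal I(w),\mathbb Ee^2\}$. ∎

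### Proof of Theorem 3

Index the rounds of (4) by $t=-N,\dots,N$. For every integer $t$, put $\tau_t=\mu^{-t}$, $m_t=m(\tau_t)$ and $\beta_t=\beta(\tau_t)$.

**(a)** The final effective weight is

$$\prod_{|s|\le N}\beta_s+\sum_{|t|\le N}\Big(\frac1{m_t}\prod_{t<s\le N}\beta_s\Big)\mathbf 1_{[0,\tau_t]}.$$

The first term tends to zero, because $\beta_s\to0$ as $s\to-\infty$.

Each coefficient in the sum is at most $C/\tau_t$, with $C$ independent of $N$. For $t\ge0$ this follows from $m_t\ge m(1)\tau_t$. For $t<0$ it follows from $\beta_s\to0$ as $s\to-\infty$. Hence $x$ times the sum is uniformly bounded. By dominated convergence, $R_\downarrow=\|H\|_v^2<\infty$, where

$$H=\sum_{t\in\mathbb Z}c_t\mathbf 1_{[0,\tau_t]},\qquad c_t=\frac1{m_t}\prod_{s>t}\beta_s .$$

The choice $N=\lceil\log\log n\rceil$ satisfies the hypotheses of Theorem 1 for large $n$.

**(b), the case $\mu\le2$.** Let $\bar g_t=m_t/(2\tau_t)$ be the average density on $[-\tau_t,\tau_t]$. It increases to $g(0)$ as $t\to\infty$. Put $a_t=\bar g_{t+1}/\bar g_t\in[1,\mu]$.

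Unimodality gives $m_t-m_{t+1}\ge2(\tau_t-\tau_{t+1})g(\tau_t)$. Therefore

$$\beta_t\le1-\frac{a_t-1}{\mu-1}\le2-a_t\le\frac1{a_t}, \tag{14}$$

where the middle inequality uses $\mu\le2$. The product of the $a_s$ telescopes, so

$$c_t=\frac{a_t}{2g(0)\tau_t}\prod_{s>t}(a_s\beta_s)\le\frac{\mu}{2g(0)\tau_t}. \tag{15}$$

Summing over $\tau_t\ge x$ gives $xH(x)\le\frac{\mu^2}{\mu-1}\cdot\frac1{2g(0)}$. Thus $R_\downarrow\le\mu^4(\mu-1)^{-2}R_{\rm med}$.

For $\mu=2$ we sharpen the constant. For finite $N$, let $A_t$ be the value at zero of the effective weight after round $t$, with $A_{-N-1}=1$. Put $y_t=2m_{t+1}A_t$, so that $y_{-N-1}\le2$. By (3) and (14),

$$y_t=a_t+\tfrac12a_t\beta_t\,y_{t-1}\le a_t+\tfrac12a_t(2-a_t)\,y_{t-1}.$$

For $y_*=1+\sqrt2$,

$$\max_a\big[a+\tfrac12a(2-a)y_*\big]=1+\frac{y_*}2+\frac1{2y_*}=y_*.$$

Hence $y_t\le y_*$ in every round.

On $(\tau_{t+1},\tau_t]$ the final effective weight equals $A_t\prod_{t<s\le N}\beta_s$. By (14), $\prod_{s>t}\beta_s\le\bar g_{t+1}/g(0)$. Letting $N\to\infty$ gives $H\le y_*/(2g(0)\tau_t)$ on this interval.

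Since $g$ is nonincreasing, the conditional mean of $e^2$ given $\tau_t/2<|e|\le\tau_t$ is at most $\frac7{12}\tau_t^2$. Hence $R_\downarrow\le\frac7{12}y_*^2R_{\rm med}<3.4\,R_{\rm med}$.

**(b), the case $\mu>2$.** For an integer $k\ge1$, take the even step density on $[-1,1]$ with

$$g(x)=g(1)\,(\mu/2)^{\min(t,k)}\qquad\text{for }\tau_{t+1}<x\le\tau_t,\ t\ge0 .$$

For $t\ge0$,

$$\bar g_t\le g(\tau_t)\Big(1-\frac1\mu\Big)\sum_{j\ge0}2^{-j},\qquad\text{so}\qquad\beta_t\ge\theta:=\frac\mu{2\mu-2}.$$

Moreover, $\beta_t=1$ for $t\ge k$. It follows that $c_0\ge\theta^k$, $g(1)\ge\theta/2$ and $v(1)\ge\theta/3$. Thus

$$4g(0)^2c_0^2\,v(1)\ge\frac{\theta^3}3\Big(\frac{\mu^2}{4\mu-4}\Big)^{2k}.$$

The right side tends to infinity with $k$, because $\mu^2>4\mu-4$.

Replace each jump by a linear descent over a short interval on its outer side, and renormalize. The resulting density is admissible and still has $\beta_t=1$ for $t\ge k$. The left side above changes arbitrarily little. Since $R_\downarrow\ge c_0^2v(1)$, the ratio $R_\downarrow/R_{\rm med}$ is unbounded.

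**(c)** Mark the quantities belonging to $g_1$ with a superscript $(1)$. For each $t$, we have $m_t\to\pi m_t^{(1)}$ and $\beta_t\to\beta_t^{(1)}$ as $A\to\infty$.

To pass to the infinite products, use the inequality $m_{s-1}-m_s\le2(\tau_{s-1}-\tau_s)g^A(\tau_s)$. It gives

$$1-\beta_s\le\frac\mu{\mu-1}\cdot\frac{\bar g_s-\bar g_{s-1}}{\bar g_s},\qquad\text{and so}\qquad\sum_{s>t}(1-\beta_s)\le\frac\mu{\mu-1}\Big(\frac{g^A(0)}{\bar g_t}-1\Big).$$

As $A\to\infty$, the last expression tends to its value for $g_1$, which is arbitrarily small for large $t$. Therefore $c_t\to c_t^{(1)}/\pi$ for every $t$.

By (15) and $g^A(0)\ge\pi g_1(0)$, the function $xH(x)$ is bounded uniformly in $A$ and converges pointwise to $xH^{(1)}(x)/\pi$. So the contribution of the component $\pi g_1$ to $\|H\|_v^2$ tends to $R_\downarrow(g_1)/\pi$.

For the other component, fix $s$. If $x>\tau_s$, every term of $H(x)$ contains the factor $a_s\beta_s\le2\beta_s$ in (15). Hence $xH(x)\le C\beta_s$ there, with $C$ independent of $A$ and $s$. The mass of this component on $[-\tau_s,\tau_s]$ tends to zero. Its contribution therefore has upper limit at most $C^2(\beta_s^{(1)})^2$, which vanishes as $s\to-\infty$. ∎
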